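# Combinatorial Bandits with Pairwise Losses: $m^{2+o(1)}$ Rounds Suffice for Fixed Accuracy Against an Oblivious Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider combinatorial bandit problems in which an action arranges $m$ items and its loss is a sum over pairs of items. For such problems the standard regret bound is trivial until about $m^3$ rounds have been played. We show that, if the losses are arbitrary but fixed in advance, then $m^{2+o(1)}$ rounds suffice to bring the regret per round below any fixed fraction of the loss range. This holds for maximum cut with nonnegative weights of bounded sum. With losses in $[0,1]$, it also holds for balanced cuts, rankings, and parallel games of bounded size with pairwise interactions. For the two cut problems the exponent 2 is optimal, even for i.i.d. losses. For balanced cuts, an opponent who reacts to the forecaster can force order $m^3$ rounds. For maximum cut, a polynomial-time version of our forecaster approaches the ratio $0.878$ within the same $m^{2+o(1)}$ rounds.

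## 1 Introduction

In a combinatorial bandit problem a forecaster repeatedly picks one of $N$ subsets of a ground set of size $d$, and sees only the total loss of the chosen elements. If this total is at most $B$, a regret of order $B\sqrt{nd\ln N}$ can be guaranteed over $n$ rounds. Cesa-Bianchi and Lugosi [8] proved this for several classes of subgraphs, and Bubeck, Cesa-Bianchi, and Kakade [6] for all classes.

The bound becomes informative when $n$ exceeds $d\ln N$. For the cuts of the complete graph $K_m$ we have $d\approx m^2/2$ and $\ln N\approx m\ln 2$, so this takes about $m^3$ rounds. The number has a natural explanation. One needs $m$ bits to identify a good cut, and the noisy weight of a random cut may carry only about $m^{-2}$ bits on it.

When the losses are i.i.d., one may hope to do better by running a power iteration, which amplifies a faint correlation with a good cut. But a power iteration applies the same matrix many times, and an opponent need never present the same graph twice.

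We show that amplification is nevertheless possible for every sequence of losses fixed in advance. For each fixed $\varepsilon>0$, our forecaster has regret at most $\varepsilon Bn$ once $n\ge m^{2+o(1)}$. Thus, at fixed accuracy, the factor $\ln N$ can be replaced by $m^{o(1)}$. For balanced cuts and sufficiently small fixed $\varepsilon$, the number of rounds needed is as follows.

| Opponent | Lower bound | Upper bound |
|---|---|---|
| i.i.d. or oblivious | $\Omega(m^2)$, Theorem 11 | $m^{2+o(1)}$, Theorem 1 |
| non-oblivious | $\Omega(m^3)$, Theorem 11 | $O(m^3)$, [6, 8] |

Our dependence on $\varepsilon$ is poor, and we do not improve the known bounds for very long horizons.

Section 2 defines the problems we treat, and Section 3 reviews related results. The forecaster is described in Section 4 and analyzed in Section 5. Sections 6 and 7 contain the applications and the lower bounds.

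## 2 Statement of the problem

A set of actions $\mathcal S\subseteq\{0,1\}^d$ and a set of admissible loss vectors in $[0,1]^d$ are given. The cost $\ell(v)=\ell^\top v$ of an action always lies in $[0,B]$. In a maximization problem we put $\ell(v)=B-\ell^\top v$ instead. In round $t=1,\dots,n$:

1. The opponent selects an admissible $\ell_t$, which is not shown.
2. The forecaster draws an action $v_t\in\mathcal S$.
3. The forecaster pays and observes $\ell_t(v_t)$.

The regret is
$$\mathrm{Reg}_n=\max_{v\in\mathcal S}\ \mathbb E\sum_{t=1}^n\big(\ell_t(v_t)-\ell_t(v)\big).$$
The opponent is *oblivious* if $\ell_1,\dots,\ell_n$ are fixed before the game starts.

We write $\langle A,A'\rangle=\sum_{i,k}A_{ik}A'_{ik}$ and $\|A\|_1=\sum_{i,k}|A_{ik}|$. For vectors, $\|\cdot\|$ is the Euclidean norm. A *sign* is a random variable with values in $\{-1,1\}$.

Let $m\ge2$, $\kappa>0$ and $\rho\ge1$. We call the problem **pairwise of order $m$ with constants $(\kappa,\rho)$** if each admissible $\ell$ determines a symmetric $m\times m$ matrix $W$, a vector $D\in\mathbb R^m$, and a number $c$, with the following properties.

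* **(P1)** Each action has a matrix $X(v)$, not depending on $\ell$, in the convex hull of $\{\pm xx^\top:x\in[-1,1]^m\}$, and $\ell(v)=c+\kappa B\langle W,X(v)\rangle$.
* **(P2)** $\sum_k|W_{ik}|\le D_i$ for every $i$, and $\sum_iD_i\le1$. We call $D$ the *load*.
* **(P3)** Given $a,b\in[-1,1]^m$, the forecaster can play one random action and compute from its cost a sign with mean $b^\top Wa/\rho$. In the same way it can obtain a sign with mean $b^\top D/\rho$.

The second part of (P3) is automatic if $D$ does not depend on $\ell$. In Section 6 we verify these conditions for four classes.

## 3 Relation to previous work

The bound $B\sqrt{nd\ln N}$ comes from exponential weights applied to unbiased loss estimates [6, 8, 10]. It is optimal, up to logarithmic factors, for the worst class $\mathcal S$; see Cohen, Hazan, and Koren [9]. Recent work attains it efficiently and with high probability for paths [22], up to logarithms, and for fixed-size subsets [2]. Hazan, Kale, and Shalev-Shwartz [15] treat cuts and rankings with full information. Kakade, Kalai, and Ligett [19] turn approximation algorithms into bandit algorithms. We know of no earlier bandit guarantee for the cut or ranking problems below that holds for arbitrary loss sequences and reaches every fixed accuracy in $m^{3-\Omega(1)}$ rounds.

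The closest results concern a *fixed* matrix. Lattimore and Hao [21] and Huang et al. [17] show that adaptive queries save a factor of the dimension in stochastic quadratic bandits on the ball. The latter use a noisy power method. Jambulapati et al. [18] recover a graph Laplacian from few matrix-vector products, and Rubinstein, Schramm, and Weinberg [23] find minimum cuts from few exact cut queries. For changing matrices, Allen-Zhu and Li [1] analyze Oja's online power method when the inputs are stochastic, and use a different algorithm for adversarial inputs. The bandit bound of Kotłowski and Neu [20] on the sphere is of order $m^{3/2}\sqrt n$, up to logarithms, for matrices of full rank.

Several of our ingredients are borrowed. Fitting a model to a sequence of tests is the method behind weak regularity [13, 24]. Our tests come from Blackwell's quadratic potential [4], and running all fitting stages at once is an idea from online boosting [3]. The steps we believe to be new are Lemma 2, which bounds a sum of matrices through their time-ordered products, and Lemma 5, which controls these products using bounded, noisy queries.

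The lower bounds use standard information inequalities and a decomposition of measures in the spirit of Eldan [11]. For related recent lower bounds in bandit convex optimization, see the account in [16].

## 4 The forecasting strategy

The forecaster CASCADE runs $J$ *stages* in parallel. In each round, stage $j$ forms a guess $\widehat W^j$ of the current matrix $W$ and runs online gradient descent on its guesses.

Each stage also checks its guesses, using registers $z^{j,0},\dots,z^{j,p}\in\mathbb R^m$. Register $0$ holds a random seed. Register $q$ accumulates a magnified estimate of $W-\widehat W^j$ applied to register $q-1$. The seed has correlation about $m^{-1/2}$ with any fixed direction. A persistent error in that direction is therefore magnified until some register overflows. Growing registers supply tests, and later stages fit their guesses to those tests.

The load may concentrate on a few indices and move over time. We therefore restart an index whenever it has carried a certain amount of load. The period between two restarts is a *life* of that index.

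Fix an integer $p\ge1$ and $\varepsilon\in(0,1/2]$, and set
$$r=\frac p\varepsilon,\qquad \gamma=r^{-2p-1},\qquad \sigma=\frac\gamma p,\qquad \delta=\Big(\frac{\gamma\sigma}{\sqrt m}\Big)^{1/p},\qquad \nu=\delta\sigma^2,$$
$$J=\Big\lceil\frac{p^2\ln m}{\varepsilon^2\nu^2}\Big\rceil,\qquad \eta=\frac1p\sqrt{\frac{\ln m}J},\qquad \omega=\frac{\varepsilon}{pJ+1},\qquad \Lambda=\frac{4n}m .$$
Let $\mathcal X$ be the convex hull of the matrices $X(v)$. Let $\mathcal A$ be the set of matrices $\pm(e_ie_k^\top+e_ke_i^\top)/2$ with $1\le i\le k\le m$.

---

**Algorithm** CASCADE

**Initialization.** In each stage $j$, choose any $X^j\in\mathcal X$ and start a life of every index. Whenever index $i$ starts a life in stage $j$, set $z^{j,q}_i=0$ for $q\ge1$, and set $z^{j,0}_i=\sigma g$ for a fresh standard normal *seed* $g$.

**For** $t=1,\dots,n$

1. Let $u^{j,q}$ be $z^{j,q}$ clipped coordinatewise to $[-1,1]$. Let $w^{j,q}_i=z^{j,q}_i$ if $|z_i^{j,q}|$ has not exceeded $1$ during the current life of $i$, and let $w^{j,q}_i=0$ otherwise.

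2. Form the tests and the guesses
$$G^j=\nu X^j+\sum_{q=1}^pw^{j,q}(u^{j,q-1})^\top,\qquad \widehat W^j=\frac{\sum_{A\in\mathcal A}A\exp\big(\eta\sum_{j'<j}\langle A,G^{j'}\rangle\big)}{\sum_{A\in\mathcal A}\exp\big(\eta\sum_{j'<j}\langle A,G^{j'}\rangle\big)} .$$

3. Set the vectors $\tilde g^{j,q}$ and $\tilde D$ to zero, draw $b$ uniformly from $\{-1,1\}^m$, and do exactly one of the following.
   * With probability $\omega$ for each pair $(j,q)$ with $q\ge1$: obtain a sign $Y$ with mean $b^\top W_tu^{j,q-1}/\rho$, and set $\tilde g^{j,q}=\rho Yb/\omega$.
   * With probability $\omega$: obtain a sign $Y$ with mean $b^\top D_t/\rho$, and set $\tilde D=\rho Yb/\omega$.
   * With probability $1-\varepsilon$: draw $j$ uniformly and play a random $v$ with $\mathbb EX(v)=X^j$.

4. For all $j$ and all $q\ge1$, add $(\tilde g^{j,q}-\widehat W^ju^{j,q-1})/(\delta\Lambda)$ to $z^{j,q}$. Replace $X^j$ by the Euclidean projection of $X^j-(2m/\sqrt n)\widehat W^j$ onto $\mathcal X$.

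5. For all $j$ and $i$: if the sum of $\tilde D_i+\sum_k|\widehat W^j_{ik}|$ over the current life of $i$ in stage $j$ has reached $\Lambda/2$, start a new life.

---

**Theorem 1** *There is a universal constant $C$ with the following property. Consider a pairwise problem of order $m$ with constants $(\kappa,\rho)$. Let $p\ge1$ be an integer, let $\varepsilon\in(0,1/2]$, and suppose that*
$$n\ \ge\ \rho^2\,(p/\varepsilon)^{Cp}\,m^{2+2/p}\ln^2m .\tag{1}$$
*Then, against every oblivious opponent,* CASCADE *satisfies*
$$\mathrm{Reg}_n\le(2+134\kappa)\,\varepsilon Bn .$$

Suppose that $\kappa$ and $\rho$ are at most polylogarithmic in $m$, and fix a target accuracy $\varepsilon_0\in(0,1)$. Choose $p=\lceil\sqrt{\ln m}\rceil$ and $\varepsilon=\varepsilon_0/(2+134\kappa)$. We obtain
$$\mathrm{Reg}_n\le\varepsilon_0Bn\qquad\text{for all }\ n\ge m^2e^{O(\sqrt{\ln m}\,\ln\ln m)}=m^{2+o(1)} .\tag{2}$$

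## 5 Proof of Theorem 1

We begin with a deterministic lemma. Let $F_1,\dots,F_T$ be real symmetric $L\times L$ matrices such that
$$\sum_{t}\sum_{\alpha'}|F_t(\alpha,\alpha')|\le1\qquad\text{for every }\alpha .\tag{3}$$
For a sequence $y=(y_1,\dots,y_{T+1})$ in $\mathbb R^L$, define
$$(\mathcal Fy)_t=\sum_{s<t}F_sy_s,\qquad |y|_*=\sum_\alpha\max_t|y_t(\alpha)| .$$
By (3) and symmetry,
$$|\mathcal Fy|_*\le\sum_t\|F_ty_t\|_1\le|y|_* .\tag{4}$$
Given $x\in[-1,1]^L$, let $x^0$ be the constant sequence equal to $x$, and let $x^q=\mathcal Fx^{q-1}$. Thus $x^q$ sums the time-ordered products of $q$ matrices applied to $x$. By (3), all entries of all the $x^q$ lie in $[-1,1]$.

**Lemma 2** *For every integer $p\ge1$ and every $r\ge2$,*
$$\Big|\sum_tx^\top F_tx\Big|\le\frac pr\sqrt{L\Big(L+4r^{2p+1}|x^p|_*+4r^{2p}\sum_t\|F_t\|_1^2\Big)} .$$

**Proof:** For real $s$ with $|s|\le r$, let $P_t=\sum_{q=0}^p(\mathrm is)^qx^q_t$, where $\mathrm i^2=-1$. Then $P_1=x$ and $\|P_t\|_\infty\le2r^p$. Moreover,
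$$P_{t+1}-P_t=\sum_{q=1}^p(\mathrm is)^qF_tx_t^{q-1}=\mathrm isF_tP_t-(\mathrm is)^{p+1}F_tx_t^p .$$
The middle expression has norm at most $2r^p\|F_t\|_1$. Since $F_t$ is real and symmetric, $P_t^*(\mathrm isF_t)P_t$ is purely imaginary. Hence
$$\|P_{t+1}\|^2-\|P_t\|^2\le4r^{2p+1}\|F_tx^p_t\|_1+4r^{2p}\|F_t\|_1^2 .$$
Sum over $t$ and use (4) and $\|x\|^2\le L$. It follows that the real polynomial $\varphi(s)=\operatorname{Im}x^\top P_{T+1}$ is bounded on $[-r,r]$ by the square root in the statement.

Bernstein's inequality [5] states that a polynomial of degree at most $p$ satisfies $|\varphi'(0)|\le(p/r)\max_{[-r,r]}|\varphi|$. Here $\varphi'(0)=x^\top x^1_{T+1}=\sum_tx^\top F_tx$. ∎

Now fix the loss sequence. A subscript $t$ refers to round $t$. Put
$$E^j_t=W_t-\widehat W^j_t,\qquad V=\rho^2/\omega .$$
Both $W_t$ and $\widehat W^j_t$ lie in the convex hull of $\mathcal A$, so $\|E^j_t\|_1\le2$. Given the seeds and the past, $\tilde g^{j,q}_t$ has mean $W_tu^{j,q-1}_t$ and $\tilde D_t$ has mean $D_t$. Each of their coordinates has second moment $V$.

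We have $1/\delta\le m^{1/(2p)}r^{O(p)}$ and $V\le\rho^2\delta^{-2}r^{O(p)}\ln m$. So for $C$ large enough, (1) implies
$$n\ge\frac{24\,m^2\,V\ln(2m/\varepsilon)}{\delta^2\sigma^3}.\tag{5}$$
This is the only lower bound on $n$ that we use.

Let $T$ be the first round $t$ with $\|\sum_{s\le t}(\tilde D_s-D_s)\|_\infty>\Lambda/8$, and let $T=n$ if there is none. The event $\{t\le T\}$ is determined before round $t$. From now on, lives and sums over time are truncated at $T$.

**Lemma 3** *We have $\mathbb P\{T<n\}\le\varepsilon$. Each stage $j$ has at most $3m$ lives, and each life $\alpha$ of an index $i$ satisfies*
$$\sum_{t\in\alpha}\Big(D_{t,i}+\sum_k|\widehat W^j_{t,ik}|\Big)\le\Lambda .\tag{6}$$

**Proof:** By Freedman's inequality [12], a martingale with increments at most $h$ and total conditional variance at most $s^2$ ever exceeds $a$ with probability at most $\exp(-a^2/(2s^2+2ha/3))$. Take $a=\Lambda/8$, $h=2V$ and $s^2=nV$. A union bound and (5) give
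$$\mathbb P\{T<n\}\le2m\,e^{-n/(10m^2V)}\le\varepsilon .$$

On any interval ending before $T$, the estimated and true loads of an index differ by at most $\Lambda/4$. So the rounds of $\alpha$ other than its last contribute at most $\Lambda/2+\Lambda/4$ to (6). The last contributes at most $2\le\Lambda/4$.

For a life ending before $T$, the sum in (6) is at least $\Lambda/4$. These sums total at most $2n$, so there are at most $2m$ such lives. At most $m$ further lives contain round $T$. ∎

We next choose a convenient representation of the randomness. When step 3 queries a vector $a$, the algorithm retains only $Yb$, and
$$\mathbb P\{Yb=y\}=2^{-m}\big(1+y^\top W_ta/\rho\big),\qquad y\in\{-1,1\}^m .$$
The same law arises as follows. Draw a uniform sign vector. Select at most one index, choosing $i$ with probability $D_{t,i}/\rho$. Overwrite the selected coordinate by a sign with mean $(W_ta)_i/D_{t,i}$, obtained by thresholding a uniform random number. We assume that the outputs are generated in this way. If the same random choices are used for two queries $a$ and $a'$, then
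$$\mathbb P\{\text{the two outputs differ in coordinate }i\}=\frac{|(W_t(a-a'))_i|}{2\rho}.\tag{7}$$

In this representation, *changing the seeds of stage $j$ does not change $T$, the lives of stage $j$, or the matrices $E^j_t$.* Indeed, these depend only on the losses, the load estimates, and the earlier stages. This is where we use that the opponent is oblivious.

Consider a life $\alpha$ of index $i$ in stage $j$, and let $1\le t\le T+1$. We write $z^{j,0}_t(\alpha)$ for $\sigma$ times its seed. For $q\ge1$, we write $z^{j,q}_t(\alpha)$ for the sum of the increments of $z^{j,q}_i$ in the rounds of $\alpha$ before $t$. Call $\alpha$ *bad* if $|z^{j,q}_t(\alpha)|>1$ for some $q\ge0$ and some $t$. Let $m\beta_j$ be the expected number of bad lives in stage $j$, and let
$$A_j=\mathbb E\sum_t\langle E^j_t,X^j_t\rangle .$$

**Lemma 4** $\displaystyle\ \frac1J\sum_jA_j\le6\varepsilon n\quad$ *and* $\displaystyle\quad\frac1J\sum_j\beta_j\le6\sigma^2 .$

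**Proof:** For fixed $t$, step 2 runs exponential weights over $\mathcal A$, with $j$ playing the role of time. The gains lie in $[-2p,2p]$, and $\ln|\mathcal A|\le3\ln m$. The usual bound for exponential weights [7, Theorem 2.2] gives
$$\sum_j\langle E^j_t,G^j_t\rangle\le\frac{3\ln m}\eta+2\eta Jp^2=5p\sqrt{J\ln m}\le5\varepsilon\nu J .\tag{8}$$

Fix $j$ and $q\ge1$, and let $\Delta_t$ be the increment of $z^{j,q}$ in step 4. Its conditional mean is $E^j_tu^{j,q-1}_t/(\delta\Lambda)$, and $\mathbb E\|\Delta_t\|^2\le4mV/(\delta\Lambda)^2$. In each life, stop the register when it first leaves $[-1,1]$. Expanding the squares of the stopped values shows that the number of lives in which it leaves is at most
$$\sum_t\big(2(w^{j,q}_t)^\top\Delta_t+\|\Delta_t\|^2\big).$$

Let $m\beta'_j$ be the expected number of lives that are bad on account of some $q\ge1$. Sum over $q$, take expectations, and multiply by $\delta\Lambda/2$. This yields
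$$2\delta n\beta'_j+\nu A_j\le\mathbb E\sum_t\langle E^j_t,G^j_t\rangle+\frac{pm^2V}{2\delta}.$$
The last term is at most $\varepsilon\nu n$ by (5), since $p/\varepsilon\le1/\sigma$. Together with (8), we get
$$\frac1J\sum_j\big(2\delta n\beta'_j+\nu A_j\big)\le6\varepsilon\nu n .$$
Since $\beta'_j\ge0$, the first claim follows. Since $A_j\ge-2n$, the average of the $\beta'_j$ is at most $5\nu/(2\delta)\le3\sigma^2$. Finally, the lives are independent of their seeds and $\mathbb P\{|\sigma g|>1\}\le\sigma^2$, so $\beta_j\le\beta'_j+3\sigma^2$. ∎

To connect the registers with Lemma 2, fix a stage $j$ and a vector $x\in[-1,1]^m$. We define matrices indexed by the $L\le3m$ lives of the stage. Let $F_t(\alpha,\alpha')=E^j_{t,ik}/\Lambda$ if $\alpha$ and $\alpha'$ are the lives of $i$ and $k$ that contain round $t$. All other entries are zero. Then (6) implies (3).

Put $x(\alpha)=x_i$ for every life $\alpha$ of $i$, so that $x^\top F_tx=x^\top E^j_tx/\Lambda$. Define $x^q$ as before. For a random sequence $y$, write $[y]=\mathbb E|y|_*/m$.

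**Lemma 5** $\ [x^p]\le30p\sqrt{\beta_j}+8\gamma .$

**Proof:** We omit the index $j$. Run the stage a second time, adding $x(\alpha)/\sqrt m$ to the seed of each life $\alpha$ and keeping all other random choices. Primes refer to this second run. Both runs have the same lives and the same matrices $F_t$.

*The second run also has few bad lives.* Condition on everything except the seeds of the stage. The shift has squared norm at most $3$, so its Gaussian likelihood ratio has second moment at most $e^3$. The number of bad lives is at most $3m$. By the Cauchy–Schwarz inequality, its expectation in the second run is at most $m\sqrt{3e^3\beta}$. Let $m\phi$ be the expected number of lives that are bad in at least one run. Since $\beta\le3$,
$$\phi\le\beta+\sqrt{3e^3\beta}\le10\sqrt\beta .$$

*The difference of the runs follows the ordered products.* Put
$$h_q=\frac{\sigma}{\delta^q\sqrt m},\qquad y^q=\frac{z'^{\,q}-z^q}{h_q}.$$
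Then $y^0=x^0$ and $h_p=1/\gamma$. Clipping is monotone and 1-Lipschitz. Hence $u'^{\,q}-u^q=h_q\theta^qy^q$ coordinatewise, where $\theta^q_t(\alpha)\in[0,1]$, and we may take $\theta^q_t(\alpha)=1$ if $\alpha$ is bad in neither run. Step 4 gives
$$y^q=\mathcal F(\theta^{q-1}y^{q-1})+M^q,\tag{9}$$
where $M^q(\alpha)$ is a martingale for each life. Here we label lives by their index and serial number. The increments of $M^q$ are the centered coordinates of $(\tilde g'^{\,q}_t-\tilde g^q_t)/(\Lambda h_{q-1})$.

By (7), the increment at index $i$ has conditional variance at most
$$\frac{2V\,\big|(W_t(u'^{\,q-1}_t-u_t^{q-1}))_i\big|}{\Lambda^2h_{q-1}^2}.$$
By (6), these bounds sum over $t$ and $i$ to at most $2V|y^{q-1}|_*/(\Lambda h_0)$. Apply Doob's $L^2$ inequality to each life, and then the Cauchy–Schwarz inequality over the at most $3m$ lives. Using (5), we find
$$[M^q]\le\sqrt{\frac{24V[y^{q-1}]}{\Lambda h_0}}=\sqrt{\frac{6Vm^{3/2}[y^{q-1}]}{n\sigma}}\le\frac\sigma2\sqrt{[y^{q-1}]} .$$

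Let $d_q=[y^q-x^q]$. Since $[y^{q-1}]\le3+d_{q-1}$, we have $[M^q]\le\sigma(1+d_{q-1})$. From (9),
$$y^q-x^q=\mathcal F\big(\theta^{q-1}(y^{q-1}-x^{q-1})\big)+\mathcal F\big((\theta^{q-1}-1)x^{q-1}\big)+M^q .$$
So (4) gives $d_q\le(1+\sigma)d_{q-1}+\phi+\sigma$. As $d_0=0$ and $p\sigma=\gamma\le1/8$, we obtain $d_p\le2p(\phi+\sigma)$.

*Conclusion.* On a life that is bad in neither run, $|y^p_t(\alpha)|\le2/h_p=2\gamma$. On every life, $|x^p_t(\alpha)|\le1$. Therefore
$$[x^p]\le d_p+6\gamma+\phi\le3p\phi+8\gamma .\qquad∎$$

**Proof of Theorem 1:** By Lemmas 4 and 5 and concavity of the square root, the average of $[x^p]$ over the stages is at most $30\sqrt6\,p\sigma+8\gamma\le82\gamma$. Also, by (5),
$$4r^{2p}\sum_t\|F_t\|_1^2\le r^{2p}m^2/n\le m .$$
Apply Lemma 2 in each stage, recalling that $p/r=\varepsilon$ and $r^{2p+1}=1/\gamma$. Jensen's inequality gives
$$\frac1J\sum_j\mathbb E\Big|\sum_tx^\top E^j_tx\Big|\le\Lambda\varepsilon\sqrt{3m\,(4m+4\cdot82\,m)}\le127\varepsilon n .$$
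By (P1) and convexity, the same bound holds with $\langle E^j_t,X(v)\rangle$ in place of $x^\top E^j_tx$, for any fixed action $v$.

Projected gradient descent with step $\lambda$, on a set of diameter $\Delta$ and with gradients of norm at most $1$, has regret at most $\Delta^2/(2\lambda)+\lambda n/2$; see [25]. Here $\Delta\le2m$, so
$$\sum_t\langle\widehat W^j_t,X^j_t-X(v)\rangle\le2m\sqrt n\le\varepsilon n .$$
Adding these two bounds and the first bound of Lemma 4, we get
$$\frac1J\sum_j\mathbb E\sum_{t\le T}\langle W_t,X^j_t-X(v)\rangle\le134\,\varepsilon n .\tag{10}$$
By (P1), this accounts for at most $134\kappa\varepsilon Bn$ of the regret. The queries in step 3 add at most $\varepsilon Bn$. The rounds after $T$ add at most $\varepsilon Bn$, by Lemma 3. ∎

## 6 Applications

In the first three examples, (P3) follows by polarization.

**Lemma 6** *Suppose that there is a known $\lambda>0$ such that, for every $y\in[-1,1]^m$, the forecaster can draw an action with expected cost $c'+\lambda B\,y^\top Wy$, where $c'$ does not depend on $y$. Then the first part of (P3) holds for every $\rho\ge\max\{1,2/\lambda\}$.*

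**Proof:** Draw a uniform sign $s$ and use $y=(a+sb)/2$. The observed cost times $s/B$ lies in $[-1,1]$ and has mean $\lambda b^\top Wa/2$. Multiply it by $2/(\lambda\rho)$ and round it to a sign without bias. ∎

### 6.1 Maximum cut

The actions are all cuts of $K_m$. In each round the opponent puts nonnegative weights of sum at most $1$ on the edges. The forecaster gains and observes the weight of its cut, so $B=1$. Nothing is assumed about the density or the degrees of the graphs.

**Proposition 7** *This problem is pairwise of order $m$ with constants $(1/2,4)$. Moreover, under (1) and against an oblivious opponent, a variant of* CASCADE *has expected total gain at least $0.878\,(\mathrm{OPT}-69\varepsilon n)$, where $\mathrm{OPT}$ is the total gain of the best fixed cut. Each round of the variant takes $J$ projections onto the set of correlation matrices and $\mathrm{poly}(m,p,J)$ other arithmetic operations.*

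Thus (2) holds. For the parameters used there, $J=m^{o(1)}$. The projections are semidefinite programs, so the variant runs in polynomial time, up to the usual numerical precision.

**Proof:** Encode a cut by $x\in\{-1,1\}^m$. Take $X=xx^\top$, $W_{ik}=\ell_{ik}/2$ and $W_{ii}=0$. The cost, which is one minus the gain, equals $c+x^\top Wx/2$. Independent rounding of $y$ gives the hypothesis of Lemma 6 with $\lambda=1/2$. The load $D=W\mathbf 1$ is queried by taking $a=\mathbf 1$.

The proof of (10) uses only that $\mathcal X$ is compact and convex, contains $X(v)$, and consists of matrices with entries in $[-1,1]$. So we may take $\mathcal X$ to be the set of correlation matrices. The relaxed gain $\sum_{i<k}\ell_{ik}(1-X_{ik})/2$ lies in $[0,1]$. By (10) and Lemma 3, its expected total, averaged over the stages, is at least $\mathrm{OPT}-68\varepsilon n$. The queries lose at most another $\varepsilon n$. In the remaining rounds, play the hyperplane rounding of $X^j$. By Goemans and Williamson [14], this cuts each edge with probability at least $0.878\,(1-X^j_{ik})/2$. ∎

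### 6.2 Balanced cuts

This is the cut problem of [8]. Here $m\ge4$ is even, the actions are the cuts of $K_m$ with equal sides, and all of $[0,1]^d$ is admissible. We have $d=\binom m2$ and $B=m^2/4$.

**Proposition 8** *This problem is pairwise of order $m$ with $\kappa\le4$ and $\rho=4$.*

Hence (2) holds, and the forecaster plays only balanced cuts.

**Proof:** Let $A_{ik}=-\ell_{ik}/2$ and $A_{ii}=0$, so that a cut $x$ costs a constant plus $x^\top Ax/2$. Let $\pi$ be a uniformly random perfect matching of the vertices. Let $A^\pi$ be $A$ with the entries of matched pairs set to zero, and define $(Qy)_i=(y_i-y_{\pi(i)})/2$. Put
$$W=\mathbb E[QA^\pi Q]/d .$$
The absolute row sums of $W$ are at most $(m-1)/(2d)=1/m$, so we take $D_i=1/m$.

Given $y$, put the ends of each matched pair on opposite sides, independently across pairs, so that $\mathbb E[x\mid\pi]=Qy$. This cut is balanced. Its expected cost is $c'+(d/2)\,y^\top Wy$, so Lemma 6 applies with $\lambda=d/(2B)\ge1/2$.

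It remains to check (P1). Let $x$ be balanced and let $i\ne k$. Consider the event that $i$ and $k$ are both matched across the cut, but not to each other. With $h=m/2$, its probability is
$$\frac{h(h-1)}{(m-1)(m-3)}\ \text{ if }x_i=x_k,\qquad\qquad\frac{(h-1)^2}{(m-1)(m-3)}\ \text{ otherwise.}$$
The mean of these two numbers is $\vartheta=(m-2)/(4(m-3))\ge1/4$. It follows that $d\,x^\top Wx=\vartheta\,x^\top Ax+c''$, with $c''$ independent of $x$. So (P1) holds with $X=xx^\top$ and $\kappa=d/(2\vartheta B)\le4$. ∎

### 6.3 Parallel games with interactions

The forecaster picks one of $R$ moves in each of $m$ games. A known graph with $B$ edges specifies which games interact. For each edge and each pair of moves the opponent sets a loss in $[0,1]$, and only the sum over the edges is observed. This covers weighted constraint satisfaction with two variables per constraint.

**Proposition 9** *This problem is pairwise of order $mR+1$ with constants $(4R^2,2)$.*

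For fixed $R$, therefore, $m^{2+o(1)}$ rounds give any fixed accuracy, whatever the interaction graph.

**Proof:** Let $x\in\{0,1\}^{mR}$ indicate the chosen moves. The cost is $x^\top Ax$, where $A$ is symmetric with zero diagonal blocks. Entrywise $0\le A\le\bar A$, where $\bar A$ corresponds to the all-ones loss and $\|\bar A\|_1=BR^2$.

Let $e$ have all entries $1/R$, and let $\Pi$ subtract the mean within each game. For $y=(y_0,y')$, define $\Gamma y=y_0e+\Pi y'$. Then $\Gamma(1,x)=x$, and the absolute row sums of $\Gamma$ are at most $2$.

Let $W$ be $\Gamma^\top A\Gamma/(4R^2B)$ with its $(0,0)$ entry set to zero. Then (P1) holds with $X=(1,x)(1,x)^\top$. For (P2), take as $D$ the row sums of $|\Gamma|^\top\bar A|\Gamma|/(4R^2B)$, with absolute values taken entrywise.

Given $y$, draw a sign $s$ with mean $y_0/(2R)$. Then choose the moves independently with probabilities $e+s\Pi y'/(2R)$. The expected cost is $e^\top Ae+B\,y^\top Wy$, and Lemma 6 applies with $\lambda=1$. ∎

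### 6.4 Rankings

An action is a linear order of $m$ items. It pays $\ell_{ik}\in[0,1]$ whenever $i$ precedes $k$, so $B=\binom m2$.

**Proposition 10** *This problem is pairwise of order $2m$ with constants $(\lceil\log_2m\rceil,16)$.*

Again (2) holds, whereas $d\ln N$ is of order $m^3\ln m$.

**Proof:** Let $U_{ik}$ indicate that $i$ precedes $k$, and let $A_{ik}=\ell_{ik}-\ell_{ki}$. The cost is $c+\langle A,U\rangle/2$. Put
$$W=\frac1{4B}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad D_i=\frac1{2m}.$$

Halve the ranking recursively, which gives $\kappa=\lceil\log_2m\rceil$ levels. At one level, give each block an independent uniform sign. Let $a$ equal that sign on the first half of the block, let $b$ equal it on the second half, and let both vanish elsewhere. Then $U$ is the sum over the levels of $\mathbb E\,ab^\top$. Thus (P1) holds with $X$ equal to the average over the levels of $\mathbb E\,(a,b)(a,b)^\top$.

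For (P3), take any $a,b\in[-1,1]^m$ and draw independent uniform signs $s,s'$. Independently for each $i$, put item $i$ in a last group with probability $(1-sa_i)/4$, in a first group with probability $(1-s'b_i)/4$, and otherwise in a middle group. Order each group uniformly at random. For $i\ne k$,
$$\mathbb E[U_{ik}-U_{ki}\mid s,s']=\frac{(3+sa_i)(3+s'b_k)-(3+s'b_i)(3+sa_k)}{16}.$$
Hence $ss'$ times the cost has mean $a^\top Ab/32$.

Given $y=(a,b)$ and $y'=(a',b')$, apply this to $(a,b')$ or to $(a',b)$, each with probability $1/2$. Dividing by $B$ and rounding gives a sign with mean $y^\top Wy'/16$. ∎

## 7 Lower bounds

For the two cut problems, the exponent in (2) cannot be reduced. For balanced cuts, the assumption of an oblivious opponent cannot be dropped.

**Theorem 11** *Let $m\ge256$ be even, and fix any forecaster.*

*(a) For balanced cuts and for maximum cut, if $n\le m^2/1024$, then some i.i.d. loss sequence forces $\mathrm{Reg}_n\ge Bn/16$. Hence so does some fixed sequence.*

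*(b) For balanced cuts, if $n\le m^3/4096$, then some non-oblivious opponent forces $\mathrm{Reg}_n\ge Bn/100$.*

For a distribution $P$ on $\{-1,1\}^m$, let $\mu(P)$ be its mean and $\mathrm{Ent}(P)$ its Shannon entropy. Put $\Phi(P)=\mathrm{Ent}(P)+\|\mu(P)\|^2/4$. Subadditivity of entropy and Pinsker's inequality give
$$\Phi(P)\le m\ln2-\|\mu(P)\|^2/4 .\tag{11}$$

**Lemma 12** *Every $P$ is a finite mixture $\sum_k\lambda_kP_k$ such that $\sum_k\lambda_k\Phi(P_k)\ge\Phi(P)$ and the following holds. If $\tau\sim P_k$ and $\xi=\tau-\mu(P_k)$, then $\mathbb E(b^\top\xi)^2\le2\|b\|^2$ and $\mathbb E(b^\top\xi)^4\le64\|b\|^4$ for all $b\in\mathbb R^m$.*

**Proof:** Choose a finite mixture, with positive weights, that maximizes $\sum_k\lambda_k\Phi(P_k)$. One exists by compactness and Carathéodory's theorem.

Let $Q$ be supported within the support of $P_k$. Splitting a small multiple of $Q$ off $P_k$ cannot increase the objective. Differentiating gives $\Phi(Q)\le\Phi(P_k)+\langle\nabla\Phi(P_k),Q-P_k\rangle$, that is,
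$$\|\mu(Q)-\mu(P_k)\|^2/4\le\mathrm{KL}(Q\,\|\,P_k).$$
The variational formula for relative entropy now yields $\ln\mathbb Ee^{b^\top\xi}\le\|b\|^2$. Expanding at $b=0$ gives the second moment bound. Integrating the tail bound $2e^{-s^2/(4\|b\|^2)}$ gives the fourth. ∎

**Proof of Theorem 11:** For balanced cuts we add noise to a signal $H\in[-1,1]^d$ as follows. With probability $1/2$, all edges receive the same uniform loss in $[0,1]$. Otherwise edge $e$ receives $Z+H_e/4$, where $Z$ has the symmetric triangular density on $[1/4,3/4]$.

Let $\bar H$ be the average of $H$ over the chosen cut. The cost divided by $B$ has mean $1/2+\bar H/8$. Its density $f_{\bar H}$ is at least $1/2$ on $[0,1]$, and $|f_{\bar H}-f_0|\le2|\bar H|$. Bounding relative entropy by the $\chi^2$ divergence, we get
$$\max\big\{\mathrm{KL}(f_{\bar H}\|f_0),\ \mathrm{KL}(f_0\|f_{\bar H})\big\}\le8\bar H^2 .\tag{12}$$

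In each construction the opponent first draws $\tau$ uniformly from $\{-1,1\}^m$, and it suffices to bound the regret on average over $\tau$. Let $x^*$ be a balanced cut nearest to $\tau$.

*(a)* For balanced cuts, use $H_{ik}=\tau_i\tau_k$. A fixed cut has $\mathbb E\bar H=0$ and $\mathbb E\bar H^2=1/B$. Compare the forecaster's history with its history under the zero signal. By (12), the chain rule and Pinsker's inequality, their average total variation distance is at most $\sqrt{4n/B}\le1/8$. So the forecaster's cuts have $\mathbb E\bar H\ge-1/4$. The cut $x^*$ has $\bar H=-1+2|\sum_i\tau_i|/m$, whose mean is at most $-3/4$. The regret is therefore at least $Bn/16$.

For maximum cut, select a uniformly random edge $\{i,k\}$ in each round and give it weight $1$ with probability $(2-\tau_i\tau_k)/4$. All other weights are zero. Compare with the game in which this probability is $1/2$. There, a cut with $e>0$ edges yields a Bernoulli observation with mean $q_0=e/(2d)\le0.251$.

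Under $\tau$ the mean lies in $[q_0/2,3q_0/2]$, and its squared deviation from $q_0$ averages $e/(16d^2)$. So the relative entropy per round averages at most $1/d$. The forecaster gains at most $0.251+\sqrt{n/(2d)}\le0.283$ per round, while the cut $\tau$ gains $3/8$ on average.

*(b)* The opponent keeps the conditional law $P$ of $\tau$ given the past actions, the past costs, and some auxiliary labels. Before each round it decomposes $P$ by Lemma 12 and draws a label $k$ with probability $\lambda_kP_k(\tau)/P(\tau)$. The conditional law becomes $P_k$. With $\mu=\mu(P_k)$ and $\xi=\tau-\mu$, the opponent uses the signal $H_{ii'}=\xi_i\xi_{i'}/4$.

Given the history and the labels, the forecaster's cut $x$ is independent of $\tau$. For this cut,
$$\bar H=\frac1{m^2}\Big(\sum_{x_i=1}\xi_i\Big)\Big(\sum_{x_i=-1}\xi_i\Big)=\frac{(\mathbf 1^\top\xi)^2-(x^\top\xi)^2}{4m^2}.$$
Lemma 12 gives $\mathbb E\bar H^2\le16/m^2$, and in particular $\mathbb E\bar H\ge-4/m$.

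By (12), an observation lowers the expected entropy by at most $128/m^2$. By Jensen's inequality, it does not lower the expected squared norm of the conditional mean. The labels do not lower $\mathbb E\Phi$. Since $\Phi$ starts at $m\ln2$, (11) shows that in every round
$$\mathbb E\|\mu\|^2\le512\,n/m^2\le m/8 .$$
Consequently
$$\mathbb E\,x^{*\top}\xi\ \ge\ m-\mathbb E\|\mu\|^2-2\,\mathbb E\Big|\sum_i\tau_i\Big|\ \ge\ \frac{3m}4 ,$$
so $x^*$ has $\mathbb E\bar H\le1/(2m)-9/64$. The regret per round is at least $\frac B8\big(\frac9{64}-\frac9{2m}\big)\ge B/100$. ∎

## 8 Conclusions

For the pairwise problems considered here, any fixed accuracy is reached in $m^{2+o(1)}$ rounds against an oblivious opponent. For maximum cut and balanced cuts, an arbitrary sequence of graphs is therefore as easy as an i.i.d. one at small fixed accuracy, up to a factor $m^{o(1)}$. For balanced cuts, the extra factor $\ln N$ in the general bound is needed precisely when the opponent can react to the forecaster.

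Three questions remain open. We do not know the best dependence on $\varepsilon$, and so we have not determined the minimax regret at every horizon. We do not know whether the factor $m^{o(1)}$ can be made polylogarithmic for arbitrary weights. Finally, Lemma 2 is specific to matrices, and losses that depend on three or more items at a time appear to need a different argument.
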